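\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{On the Exact Performance of Greedy Target Selection for Random Walks in Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the choice of target nodes for a random walk on a connected, weighted, undirected graph. Submodularity guarantees that greedy selection obtains a fraction $1-1/e$ of the optimal benefit, and that it meets a prescribed bound with logarithmically more nodes than necessary. We show that neither guarantee is the truth, and find the exact worst case for the commute time from a given node and for the hitting time from the stationary distribution. For $\ell\le\pi^2k/4$, the first $\ell$ greedy nodes obtain a fraction $\sin^2\sqrt{\ell/k}$ of the benefit of the best $k$ nodes. Here the benefit is the reciprocal of the commute time, or the decrease in hitting time after one initial node. Hence $1-1/e\approx0.632$ is replaced by $\sin^2 1\approx0.708$, and $\lceil\pi^2k/4\rceil+1$ greedy nodes are at least as good as any $k$ nodes. The whole curve is asymptotically tight, and the result fails without reversibility. For the commute time averaged over an arbitrary initial distribution, we give a polynomial-time exchange algorithm whose $5k+1$ nodes are at least as good as any $k$ nodes.
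\end{abstract}

\section{Introduction}
\label{sec:intro}

Random walks on undirected graphs describe consensus protocols, resistor networks, and Gaussian fields on graphs. In each of these systems, performance is governed by how quickly the walk reaches a distinguished set of nodes. The commute time to a set of leaders determines the steady-state error of a noisy consensus network \cite{patterson,clark2014}. The hitting time from a random initial node measures the centrality of a group of nodes \cite{mavroforakis,xia}, and a closely related quantity is used to choose the data points to be labeled in active learning \cite{ma}.

A designer who chooses the set faces two problems. The first is to obtain the best performance from $k$ nodes. The second is to meet a performance requirement with the fewest nodes. Clark, Alomair, Bushnell, and Poovendran \cite{clark2019} asked what computational structure random walk times offer for such problems. They showed that hitting and commute times are supermodular in the target set. The classical analysis of the greedy algorithm then gives a factor $1-1/e$ for the first problem \cite{nwf}, and a factor logarithmic in the range of the objective for the second \cite{wolsey}. For general submodular functions, neither factor can be substantially improved under standard complexity assumptions \cite{feige}.

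The argument of \cite{clark2019} treats one sample path at a time and is valid for every random process. It therefore cannot detect whether walks on undirected graphs, which underlie the applications above, have more structure. To our knowledge, no constant better than $1-1/e$ was known for the first problem on such graphs, and no constant factor was known for the second.

In this paper, we determine the exact worst case of the greedy algorithm for two of these times. It is described by the function
\begin{equation}
\label{eq:phi}
\varphi(\tau)=\begin{cases}\sin^2\sqrt{\tau}, & 0\le\tau\le\pi^2/4,\\ 1, & \tau\ge\pi^2/4,\end{cases}
\end{equation}
where $\tau$ is the ratio of the number of greedy nodes to the number of optimal nodes. Unlike the submodular curve $1-e^{-\tau}$, this curve reaches $1$ (Table~\ref{table:curve}). We make the following contributions:
\begin{itemize}
\item We prove the guarantee $\varphi$ for the commute time from a given node, the hitting time from the stationary distribution, and the discounted probability that a stationary walk reaches the target set. All three follow from one theorem on symmetric M-matrices. With equal budgets, the greedy commute time is within a factor $1/\sin^2 1<1.413$ of the optimum, in place of $e/(e-1)\approx1.582$.

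\item We deduce that, for these three metrics, the greedy algorithm meets any feasible requirement with at most $\lceil\pi^2k^\ast/4\rceil+1$ nodes, where $k^\ast$ is the minimum. The requirement is not relaxed, and the factor does not depend on the graph or its weights.

\item We construct graphs that asymptotically attain $\varphi(\tau)$ for every $\tau<\pi^2/4$, for both the commute time and the hitting time. For the commute time, we also show that reversibility is needed, and that some constant factor in the number of nodes is unavoidable unless $\mathrm{P}=\mathrm{NP}$.

\item For the commute time averaged over any initial distribution, we give a polynomial-time exchange algorithm that meets any feasible requirement with at most $5k^\ast+1$ nodes. This gives a constant factor for the problem of selecting the fewest leaders for a prescribed error, for which \cite{clark2014} gave a logarithmic factor.
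\end{itemize}

\begin{table}[!t]
\caption{Guaranteed fraction of the benefit of the best $k$ nodes obtained by $\tau k$ greedy nodes}
\label{table:curve}
\centering
\begin{tabular}{l|ccccc}
$\tau$ & $1/2$ & $1$ & $3/2$ & $2$ & $\pi^2/4$\\ \hline
$1-e^{-\tau}$ & 0.393 & 0.632 & 0.777 & 0.865 & 0.915\\
$\varphi(\tau)$ & 0.422 & 0.708 & 0.885 & 0.976 & 1
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} gives the model and background. Section~\ref{sec:greedy} analyzes the greedy algorithm. Section~\ref{sec:tight} shows that the analysis is tight. Section~\ref{sec:average} treats the average commute time, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Greedy target selection has been analyzed through supermodularity for hitting times \cite{clark2019,mavroforakis,hunt,xia}, for average commute times \cite{clark2014,li}, and for variance reduction in Gaussian fields \cite{ma}. The worst-case constant in these works is $1-1/e$, up to terms that vanish for large $k$. Refinements based on curvature \cite{conforti} or on the quality of a starting set \cite{hunt} depend on the instance.

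The average commute time is a trace, and can also be approached through column subset selection; see \cite{fornace,augmentation}. The general bound of Guruswami and Sinop \cite{gs} compares $\ell$ columns with the best rank-$k$ approximation and loses a factor $(\ell+1)/(\ell+1-k)$ in the objective. This factor exceeds one for every $\ell$, so the bound does not certify that a given requirement is met.

The closest precedent for our question is in influence maximization. Khanna and Lucier \cite{khanna} proved that the greedy algorithm beats $1-1/e$ by some constant for independent cascades on undirected graphs. Schoenebeck, Tao, and Yu \cite{sty} proved that it does not for linear thresholds. Their objectives differ from ours.

Our proofs use three established ideas. The first is to view a greedy step as a step of forward regression, or of Cholesky elimination \cite{das,ma,fornace}. The second is to charge a price for each node and then bound each optimal node separately, as in dual fitting for facility location \cite{jain}. The third is local search with an enlarged budget \cite{korupolu}. The new ingredients are the potential function in Lemma~\ref{lemma:node}, the graphs in Theorem~\ref{theorem:tight}, and the exchange inequality in Lemma~\ref{lemma:exchange}.

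\section{Background and Preliminaries}
\label{sec:prelim}

This section defines the walk times, writes them as quadratic forms, and states the greedy algorithm.

\subsection{Random Walk Times}

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes and weights $w(i,j)=w(j,i)\ge0$, positive exactly on the edges. Loops are allowed. Let $d_i=\sum_jw(i,j)$ and $\vol=\sum_id_i$. The walk $X_0,X_1,\ldots$ moves from $i$ to $j$ with probability $w(i,j)/d_i$. Its stationary distribution is $\bar\mu=d/\vol$, and its Laplacian is $L=\mathrm{diag}(d)-w$. Every finite irreducible reversible Markov chain has this form.

\begin{definition}
For $S\subseteq V$, let $\nu(S)=\min\{t\ge0:X_t\in S\}$, with $\nu(\emptyset)=\infty$. The hitting time is $H(u,S)=\mathbf{E}(\nu(S)\mid X_0=u)$. The commute time $K(u,S)$ is the expected value of $\min\{t\ge\nu(S):X_t=u\}$ given $X_0=u$. For a distribution $\mu$, let $H(\mu,S)$ and $K(\mu,S)$ be the averages of these times over $u\sim\mu$. For a fixed $\eta\in(0,1)$, the discounted reachability probability is $R(S)=\mathbf{E}(\eta^{\nu(S)})$, where $X_0\sim\bar\mu$.
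\end{definition}

Our conventions differ slightly from those of \cite{clark2019}: we count transitions, and $K(u,S)=0$ when $u\in S$. When $K(u,S)$ is minimized for a single node $u$, targets are chosen from $V\setminus\{u\}$.

\subsection{Stieltjes Matrices and Supermodularity}

A \emph{Stieltjes matrix}, or symmetric M-matrix, is a positive definite matrix $M$ whose off-diagonal entries are nonpositive. For a set $S$ of indices, let $\Gamma_S$ be obtained by deleting the rows and columns of $M$ in $S$, inverting, and restoring the deleted rows and columns as zeros. For a vector $b\ge0$, define
\begin{equation}
\label{eq:F}
F(S)=b^T\Gamma_Sb,\qquad f(S)=F(\emptyset)-F(S).
\end{equation}
We also use $\Gamma_S$ and $F(S)$ when $M=L$ and $S\ne\emptyset$, since every proper principal submatrix of $L$ is a Stieltjes matrix.

Write $M=\sigma(I-P)$, where $\sigma$ is the largest eigenvalue of $M$. Then $P\ge0$ entrywise. By the Neumann series, $\sigma\Gamma_S(i,j)$ is the total $P$-weight of the walks from $i$ to $j$ that avoid $S$. Hence $\Gamma_S\ge0$ entrywise. The indicator that a fixed walk avoids $S$ is nonincreasing and supermodular in $S$, as in \cite{clark2019}, and so $F$ has the same properties. That is, the \emph{gain} $F(S)-F(S\cup\{v\})$ is nonnegative and nonincreasing in $S$. For $v\notin S$, block inversion gives
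\begin{align}
\Gamma_{S\cup\{v\}}&=\Gamma_S-\frac{\Gamma_Se_ve_v^T\Gamma_S}{\Gamma_S(v,v)},\label{eq:update}\\
F(S)-F(S\cup\{v\})&=\frac{(\Gamma_Sb)_v^2}{\Gamma_S(v,v)}.\label{eq:gain}
\end{align}

The following standard identities put the walk times in the form (\ref{eq:F}).

\begin{lemma}
\label{lemma:forms}
(a) For $M=L$ and $S\ne\emptyset$, we have $H(\bar\mu,S)=d^T\Gamma_Sd/\vol$ and $K(u,S)=\vol\cdot\Gamma_S(u,u)$.

(b) Let $M$ be $L$ with row and column $u$ deleted, and let $b_i=w(u,i)$. For nonempty $S\subseteq V\setminus\{u\}$, $f(S)$ is the effective conductance between $u$ and $S$, and $K(u,S)=\vol/f(S)$.

(c) For $M=\mathrm{diag}(d)-\eta w$ and $b=(1-\eta)d$, we have $f(S)=(1-\eta)\,\vol\cdot R(S)$.
\end{lemma}

\begin{IEEEproof}
In (b), conditioning on the first step shows that $(\Gamma_Sb)_i$ is the probability that the walk from $i$ reaches $u$ before $S$. This is the voltage at $i$ when $u$ is held at $1$ and $S$ at $0$. Hence $f(S)=\sum_ib_i(1-(\Gamma_Sb)_i)$ is the current leaving $u$, and an excursion from $u$ meets $S$ with probability $f(S)/d_u$. Excursions have mean length $\vol/d_u$, so Wald's identity gives $K(u,S)=\vol/f(S)$.

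In (a), conditioning on the first step gives $H(i,S)=(\Gamma_Sd)_i$. For $u\notin S$, the expected number of visits to $u$ before $S$ is reached equals $d_u\Gamma_S(u,u)$. This is also the expected number of excursions in a commute, which gives the formula for $K$.

In (c), conditioning on the first step gives $(\Gamma_Sb)_i=1-\mathbf{E}(\eta^{\nu(S)}\mid X_0=i)$.
\end{IEEEproof}

\subsection{The Greedy Algorithm}

The greedy algorithm starts from $S_0=\emptyset$. At step $s$, it sets $S_s=S_{s-1}\cup\{v_s\}$, where $v_s\notin S_{s-1}$ gives the best value of the objective. Ties are broken arbitrarily. If no node remains, then $S_s=S_{s-1}$. By (\ref{eq:update}), each step for $F$ takes $O(n^2)$ arithmetic operations after one matrix inversion.

\section{Performance of the Greedy Algorithm}
\label{sec:greedy}

We first prove a general result for Stieltjes matrices, and then apply it to the three metrics in Lemma~\ref{lemma:forms}.

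\subsection{General Result}

\begin{theorem}
\label{theorem:main}
Let $M$ be a Stieltjes matrix, let $b\ge0$, and let $S_\ell$ be the result of $\ell$ greedy steps for maximizing $f$. For every $k\ge1$ and every set $S^\ast$ with $|S^\ast|\le k$,
\[
f(S_\ell)\ge\varphi(\ell/k)\,f(S^\ast).
\]
In particular, $f(S_\ell)\ge f(S^\ast)$ whenever $\ell\ge\pi^2k/4$.
\end{theorem}

Intuitively, the greedy algorithm performs poorly only when its nodes overlap many optimal nodes, while the optimal nodes do not overlap each other. Symmetry prevents this. By (\ref{eq:update}), two nodes that both overlap a greedy node must overlap each other by at least the product of the two amounts.

The following lemma follows a single optimal node through the run. In its application, $r_s^2/x_s^2$ is the gain of that node after $s$ steps, $c_s$ is its overlap with the $s$-th greedy node, and $g_s^2$ is the gain of the $s$-th greedy node.

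\begin{lemma}
\label{lemma:node}
Let $g_1,\ldots,g_\ell$ have minimum value $1$. Suppose that nonnegative numbers $r_s$, $x_s$, and $c_s$ satisfy, for $s=1,\ldots,\ell$,
\begin{equation}
\label{eq:recursion}
r_s=r_{s-1}-g_sc_s,\quad x_s^2=x_{s-1}^2-c_s^2,\quad r_{s-1}\le g_sx_{s-1}.
\end{equation}
Then there exist $\tilde c_s\in[0,c_s]$ and $\tilde x\ge0$ such that $x_0^2=\tilde x^2+\sum_s\tilde c_s^2$ and, for all $\theta\in[0,\pi/2]$,
\begin{equation}
\label{eq:node}
r_0\sin\theta\le\theta\tilde x+\sum_{s=1}^{\ell}\tilde c_s\sqrt{g_s^2-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $r_0\le x_0$, take $\tilde c_s=0$ and $\tilde x=x_0$, and use $\sin\theta\le\theta$. Suppose that $r_0>x_0$. Join $(r_{s-1},x_{s-1})$ to $(r_s,x_s)$ by the arc
\[
r(t)=r_{s-1}-g_st,\quad x(t)=\sqrt{x_{s-1}^2-t^2},\quad 0\le t\le c_s.
\]
These arcs form a continuous path. For an index $s$ with $g_s=1$, (\ref{eq:recursion}) gives $r_{s-1}\le x_{s-1}$, so the path meets the line $r=x$. Stop it at the first meeting point, and call this point $(\tilde x,\tilde x)$. Let $\tilde c_s$ be the length of the parameter interval traversed on arc $s$, which is zero for arcs after the stop. Then $x_0^2=\tilde x^2+\sum_s\tilde c_s^2$.

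On the region $r\ge x\ge0$, define the continuous function
\[
W(r,x)=\max_{0\le\beta\le\pi/2}\,(r\cos\beta+x\beta).
\]
When $r>x>0$, the maximizer satisfies $\sin\beta=x/r$, and
\[
\frac{\partial W}{\partial r}=\cos\beta,\qquad\frac{\partial W}{\partial x}=\beta.
\]
Also, $W(x,x)=\pi x/2$. We claim that on arc $s$, for $0<t<\tilde c_s$,
\begin{equation}
\label{eq:derivative}
-\frac{d}{dt}W(r(t),x(t))\le\sqrt{g_s^2-1}.
\end{equation}

For such $t$, we have $r(t)>x(t)>0$. Write $g=g_s$, and define $\beta,\psi\in(0,\pi/2]$ by $\sin\beta=x(t)/r(t)$ and $\sin\psi=1/g$. The left side of (\ref{eq:derivative}) is $g\cos\beta+\beta t/x(t)$, and the right side is $g\cos\psi$. The inequality in (\ref{eq:recursion}) gives $r(t)\le g(x_{s-1}-t)$. Together with $(x_{s-1}-t)(x_{s-1}+t)=x(t)^2$, this yields
\[
\frac{x_{s-1}-t}{x(t)}\ge\frac{\sin\psi}{\sin\beta},\qquad
\frac{x_{s-1}+t}{x(t)}\le\frac{\sin\beta}{\sin\psi}.
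\]
Subtracting the first inequality from the second gives
\[
\frac{2t}{x(t)}\le\frac{g(\cos^2\psi-\cos^2\beta)}{\sin\beta}.
\]
In particular, $\cos\psi\ge\cos\beta$. Since $\cos\psi+\cos\beta\le1+\cos\beta$, we obtain
\[
\frac{\beta t}{x(t)}\le g(\cos\psi-\cos\beta)\frac{\beta/2}{\tan(\beta/2)}\le g(\cos\psi-\cos\beta),
\]
which proves (\ref{eq:derivative}).

Integrating (\ref{eq:derivative}) along the stopped path gives
\[
W(r_0,x_0)\le\frac{\pi}{2}\tilde x+\sum_s\tilde c_s\sqrt{g_s^2-1}.
\]
Taking $\beta=\pi/2-\theta$ in the definition of $W$, and using $x_0\ge\tilde x$, gives $W(r_0,x_0)\ge r_0\sin\theta+(\pi/2-\theta)\tilde x$. These two bounds imply (\ref{eq:node}).
\end{IEEEproof}

We now combine these bounds over the optimal nodes.

\begin{IEEEproof}[Proof of Theorem~\ref{theorem:main}]
We may assume that $\ell\ge1$, that $f(S^\ast)>0$, and that $F(S_\ell)>0$, since the claim is immediate otherwise. In particular, a new node is chosen at each step. Write $\Gamma=\Gamma_\emptyset$, and define
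\[
c_s=\frac{\Gamma_{S_{s-1}}e_{v_s}}{\sqrt{\Gamma_{S_{s-1}}(v_s,v_s)}},\qquad g_s=b^Tc_s.
\]
The vectors $c_s$ are nonnegative. By (\ref{eq:update}),
\begin{equation}
\label{eq:cholesky}
\Gamma=\Gamma_{S_\ell}+\sum_{s=1}^{\ell}c_sc_s^T,\qquad f(S_\ell)=\sum_{s=1}^{\ell}g_s^2.
\end{equation}
For each node $i$, let $r_s(i)=(\Gamma_{S_s}b)_i$ and $x_s(i)=\sqrt{\Gamma_{S_s}(i,i)}$. These numbers, together with $c_s(i)$, satisfy the two equations in (\ref{eq:recursion}), again by (\ref{eq:update}). They also satisfy the inequality. For $i\notin S_{s-1}$ it is the greedy rule, by (\ref{eq:gain}), and for $i\in S_{s-1}$ both sides vanish.

If some $g_s$ were zero, the inequality would give $\Gamma_{S_{s-1}}b=0$, and hence $F(S_\ell)=0$. Thus every $g_s$ is positive. Scaling $b$ changes neither the greedy choices nor the claim, so we may assume that $\min_sg_s=1$. Apply Lemma~\ref{lemma:node} to each $i\in S^\ast$, obtaining $\tilde c_s(i)$ and $\tilde x(i)$.

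Next, let $y=b-M\Gamma_{S^\ast}b$. The vector $y$ vanishes outside $S^\ast$. It is nonnegative on $S^\ast$, because $\Gamma_{S^\ast}b$ is nonnegative and vanishes on $S^\ast$, and the off-diagonal entries of $M$ are nonpositive. Since $\Gamma y=(\Gamma-\Gamma_{S^\ast})b$ and $y^T\Gamma_{S^\ast}=0$,
\begin{equation}
\label{eq:y}
f(S^\ast)=y^T\Gamma b=y^T\Gamma y.
\end{equation}
For distinct $i,j\in S^\ast$, (\ref{eq:cholesky}) and the nonnegativity of $\Gamma_{S_\ell}$ give $\Gamma(i,j)\ge\sum_s\tilde c_s(i)\tilde c_s(j)$. On the diagonal, $\Gamma(i,i)=\tilde x(i)^2+\sum_s\tilde c_s(i)^2$. Setting $z_s=\sum_{i\in S^\ast}y_i\tilde c_s(i)$, we therefore have
\begin{equation}
\label{eq:energy}
f(S^\ast)=y^T\Gamma y\ge\sum_{i\in S^\ast}y_i^2\tilde x(i)^2+\sum_{s=1}^{\ell}z_s^2.
\end{equation}

Multiply (\ref{eq:node}) for node $i$ by $y_i$ and sum over $S^\ast$. Using (\ref{eq:y}), the Cauchy--Schwarz inequality, and (\ref{eq:energy}), we obtain
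\begin{align*}
f(S^\ast)\sin\theta&\le\theta\sum_{i\in S^\ast}y_i\tilde x(i)+\sum_sz_s\sqrt{g_s^2-1}\\
&\le f(S^\ast)^{1/2}\Big(k\theta^2+\sum_s(g_s^2-1)\Big)^{1/2}.
\end{align*}
Hence $f(S^\ast)\sin^2\theta\le f(S_\ell)+k\theta^2-\ell$. Choosing $\theta=\min\{\sqrt{\ell/k},\pi/2\}$ completes the proof.
\end{IEEEproof}

\subsection{Commute Time, Hitting Time, and Reachability}

In each part of the next theorem, the sets $S_\ell$ are produced by the greedy algorithm for the metric in that part.

\begin{theorem}
\label{theorem:times}
Let $G$ be a connected weighted undirected graph, let $\ell\ge1$, and let $1\le|S^\ast|\le k$. Write $\varphi=\varphi(\ell/k)$.

(a) For every $u\notin S^\ast$, $K(u,S_\ell)\le K(u,S^\ast)/\varphi$.

(b) $H(\bar\mu,S_{\ell+1})\le\varphi H(\bar\mu,S^\ast)+(1-\varphi)\min_vH(\bar\mu,\{v\})$.

(c) For every $\eta\in(0,1)$, $R(S_\ell)\ge\varphi R(S^\ast)$.
\end{theorem}

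\begin{IEEEproof}
Parts (a) and (c) follow from Theorem~\ref{theorem:main} and parts (b) and (c) of Lemma~\ref{lemma:forms}, since each metric is a strictly monotone function of $f$.

For (b), the first greedy node $v_1$ minimizes $H(\bar\mu,\{v\})$. Delete $v_1$ from $L$ and from $d$ to obtain $M$ and $b$. Then $F(S)=\vol\cdot H(\bar\mu,S\cup\{v_1\})$. Apply Theorem~\ref{theorem:main} to the next $\ell$ steps and the set $S^\ast\setminus\{v_1\}$, and use $H(\bar\mu,S^\ast\cup\{v_1\})\le H(\bar\mu,S^\ast)$.
\end{IEEEproof}

Taking $\ell=\lceil\pi^2k/4\rceil$ gives the following bound for the problem of selecting the fewest nodes.

\begin{corollary}
\label{cor:size}
On a connected weighted undirected graph, fix an upper bound on $K(u,S)$, an upper bound on $H(\bar\mu,S)$, or a lower bound on $R(S)$. Suppose that some set of $k^\ast\ge1$ targets satisfies it. Then the greedy algorithm satisfies it after at most $\lceil\pi^2k^\ast/4\rceil$ steps for $K$ and $R$, and at most $\lceil\pi^2k^\ast/4\rceil+1$ steps for $H$.
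\end{corollary}

Theorem~\ref{theorem:main} also applies to regression. Let $(Y,\xi_1,\ldots,\xi_n)$ be a Gaussian vector whose precision matrix is a Stieltjes matrix. The precision matrix $M$ of $\xi$ is then a Stieltjes matrix, the vector $b$ of regression coefficients of $Y$ on $\xi$ is nonnegative, and $\mathrm{Var}(Y\mid\xi_S)=\mathrm{Var}(Y\mid\xi)+F(S)$. Hence forward selection of $\lceil\pi^2k/4\rceil$ variables explains at least as much variance as the best $k$ variables.

\section{Tightness of the Bounds}
\label{sec:tight}

This section shows that the curve $\varphi$ cannot be raised, that reversibility cannot be dropped, and that no efficient algorithm achieves a factor arbitrarily close to one unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Worst-Case Graphs}

\begin{theorem}
\label{theorem:tight}
Let $0<\tau<\pi^2/4$ and $\epsilon>0$. There are arbitrarily large $k$ and $\ell$ with $|\ell/k-\tau|<\epsilon$ for which the following hold, however ties are broken.

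(a) There are a connected simple unweighted graph, a node $u$, and a set $S^\ast$ of $k$ other nodes with
\[
K(u,S_\ell)\ge\frac{K(u,S^\ast)}{\varphi(\tau)+\epsilon}.
\]

(b) There are a connected weighted graph with loops and a set $S^\ast$ of $k+1$ nodes with
\[
0<\frac{H(\bar\mu,S_1)-H(\bar\mu,S_{\ell+1})}{H(\bar\mu,S_1)-H(\bar\mu,S^\ast)}\le\varphi(\tau)+\epsilon.
\]

Consequently, $\pi^2/4$ in Corollary~\ref{cor:size} cannot be replaced by a smaller constant for $K$ or for $H$.
\end{theorem}

\begin{IEEEproof}
Let $\theta=\sqrt\tau$. For $t\in[0,\theta]$, define
\begin{align*}
\rho(t)&=\frac{\cos\theta}{\cos t},& Z(t)&=\frac{\theta}{\theta-t+\tan t},\\
p(t)&=\frac{Z(t)\tan t}{\theta},& q(t)&=\rho(t)(1-p(t)).
\end{align*}
Then $0\le p\le1$ and $\cos\theta\le p+q\le1$, and $q(t)>0$ for $t<\theta$. Differentiation gives $Z'=-\theta p^2$ and $(\rho Z)'=\theta pq$. Since $\rho(0)Z(0)=\cos\theta$ and $\rho(\theta)=1$, it follows that
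\begin{align}
\cos\theta+\theta\int_0^tpq&=\rho(t)Z(t),\label{eq:int1}\\
\theta\int_t^\theta p(p+q)&=(1-\rho(t))Z(t).\label{eq:int2}
\end{align}

Fix $\zeta>0$ with $\tau-\tau/(1+\zeta)<\epsilon$. Let $N=\ell/\tau$ and $k=\lceil(1+\zeta)N\rceil$. All $o(1)$ terms below are for $\ell\to\infty$ and are uniform over nodes and sets. For $s=1,\ldots,\ell$, let $p_s$, $q_s$, and $\rho_s$ be the values of $p$, $q$, and $\rho$ at $t_s=\theta(1-s/\ell)$.

We first build a weighted graph. Its nodes are $u$, a set $A=\{a_1,\ldots,a_\ell\}$, and a set $B$ of $k$ nodes. For every $s$ and every $j\in B$, set
\begin{gather*}
w(u,a_s)=q_s(p_s+q_s),\qquad w(a_s,j)=\frac{p_s(p_s+q_s)}{k},\\
w(u,j)=\frac{N\cos\theta}{k}.
\end{gather*}
Let $f$ be the effective conductance from $u$. By (\ref{eq:gain}), the gain of a node is the square of its voltage times its effective conductance to $S\cup\{u\}$, where $u$ is held at $1$ and $S$ at $0$.

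Suppose that $S\subseteq A$. By symmetry, all nodes of $B$ have the same voltage $z(S)$. The series and parallel laws give $z(S)=C_1(S)/(C_1(S)+C_0(S))$, where
\[
C_1(S)=N\cos\theta+\sum_{a_s\notin S}p_sq_s,\quad C_0(S)=\sum_{a_s\in S}p_s(p_s+q_s).
\]
Thus $z(S)$ is nonincreasing in $S$. For $S=\{a_1,\ldots,a_{s-1}\}$, the quantities $C_1(S)/N$ and $C_0(S)/N$ are Riemann approximations of the left sides of (\ref{eq:int1}) and (\ref{eq:int2}) at $t_s$. Since $Z\ge\theta\cot\theta>0$,
\begin{equation}
\label{eq:voltage}
z(\{a_1,\ldots,a_{s-1}\})=\rho_s+o(1).
\end{equation}
Similarly, $z(S)\ge z(A)=\cos\theta+o(1)$ for all $S\subseteq A$.

We now compare gains, writing $z=z(S)$. By (\ref{eq:int2}) at $t=0$, each node of $B$ has weighted degree $(1+o(1))N/k$. Its gain is therefore at most $(1+o(1))z^2/(1+\zeta)$.

A node $a_s\notin S$ has voltage $(q_s+p_sz)/(p_s+q_s)$ and weighted degree $(p_s+q_s)^2$. Its effective conductance to $S\cup\{u\}$ is at most this degree. It is also at least $1-o(1)$ times this degree, as is seen by deleting the other nodes of $A$ and noting that $B$ is joined to $u$ with total weight $N\cos\theta\to\infty$. Hence the gain of $a_s$ is
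\begin{equation}
\label{eq:again}
(1-o(1))\big(z+(1-p_s)(\rho_s-z)\big)^2.
\end{equation}
Let $S$ be a proper subset of $A$, and let $s$ be the least index with $a_s\notin S$. Monotonicity and (\ref{eq:voltage}) give $z\le\rho_s+o(1)$, so (\ref{eq:again}) is at least $(1-o(1))z^2$. For large $\ell$, this strictly exceeds the gain of every node of $B$. By induction, every greedy run has $S_\ell=A$.

To evaluate $f(A)$, add its nodes in the order $a_1,\ldots,a_\ell$. By (\ref{eq:voltage}) and (\ref{eq:again}),
\[
\frac{f(A)}{N}\to\theta\int_0^\theta\rho^2=\theta\sin\theta\cos\theta.
\]
On the other hand, $f(B)/N=C_1(\emptyset)/N\to Z(\theta)=\theta\cot\theta$. Hence $f(A)/f(B)\to\sin^2\theta=\varphi(\tau)$. Fix a large $\ell$ for which this ratio is less than $\varphi(\tau)+\epsilon$.

For (a), take $S^\ast=B$. The conclusions $S_\ell=A$ and $f(A)/f(B)<\varphi(\tau)+\epsilon$ rest on finitely many strict inequalities. We may therefore perturb the positive weights to rational numbers, and scale them to integers so large that the best gain exceeds $2$ at every proper subset of $A$. Replace each edge of weight $m$ by $2m$ paths of length two. Effective conductances among the original nodes are unchanged. A new node has degree $2$, so its gain is at most $2$ and it is not selected. Lemma~\ref{lemma:forms}(b) now gives (a).

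For (b), return to the weighted graph and take $S^\ast=B\cup\{u\}$. Add a loop of weight $\Lambda^2$ at $u$, and a loop of weight $\Lambda w(u,i)$ at each $i\ne u$. Loops do not change $L$. As $\Lambda\to\infty$, Lemma~\ref{lemma:forms}(a) shows that $\vol\cdot H(\bar\mu,\{v\})$ is $O(\Lambda^2)$ for $v=u$ and $\Omega(\Lambda^4)$ for $v\ne u$. Hence $S_1=\{u\}$. Moreover, for every $S\subseteq V\setminus\{u\}$,
\[
\Lambda^{-2}\,\vol\cdot\big(H(\bar\mu,\{u\})-H(\bar\mu,S\cup\{u\})\big)\to f(S).
\]
The strict inequalities persist for large $\Lambda$, so $S_{\ell+1}=A\cup\{u\}$ and (b) follows.

The last assertion follows by taking $\tau$ close to $\pi^2/4$ and $\epsilon<1-\varphi(\tau)$.
\end{IEEEproof}

\subsection{The Role of Reversibility}

The standard bad example for greedy coverage can be realized by a directed walk, which shows that Theorem~\ref{theorem:times} depends on reversibility.

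\begin{proposition}
For all $k\ge2$, $\ell\ge1$, and $\gamma\in(1/k,1)$, there are an irreducible Markov chain, a state $u$, and a set $S^\ast$ of $k$ other states with $K(u,S^\ast)=(1-(1-\gamma)^\ell)K(u,S_\ell)$.
\end{proposition}

\begin{IEEEproof}
The states are $u$, $a_1,\ldots,a_\ell$, and those of $S^\ast$. From $u$, the walk moves to $a_s$ with probability $\gamma(1-\gamma)^{s-1}$, and otherwise to a uniform state of $S^\ast$. From each $a_s$ it moves to a uniform state of $S^\ast$, and from $S^\ast$ it returns to $u$. By Wald's identity, $K(u,S)$ is inversely proportional to the probability that an excursion from $u$ meets $S$. This probability is $1$ for $S^\ast$. After $a_1,\ldots,a_{s-1}$ are chosen, $a_s$ adds $\gamma(1-\gamma)^{s-1}$ to it. A later $a_j$ adds less, and a state of $S^\ast$ adds $(1-\gamma)^{s-1}/k$. Hence $S_\ell=\{a_1,\ldots,a_\ell\}$.
\end{IEEEproof}

As $\gamma\downarrow1/k$, the ratio tends to the classical bound $1-(1-1/k)^\ell$. It is less than one for every $\ell$.

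\subsection{Hardness of Selecting the Fewest Nodes}

We use the following result \cite{berman}. There is $\delta\in(0,1)$ such that, given $k$ and a graph of maximum degree $3$ with independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge k$ from $\alpha\le(1-\delta)k$.

\begin{proposition}
There is $\epsilon>0$ such that, on weighted undirected graphs, it is NP-hard to approximate within a factor $1+\epsilon$ the fewest targets that satisfy a given upper bound on $K(u,S)$.
\end{proposition}

\begin{IEEEproof}
Fix an integer $D>9/\delta$, and let $\epsilon=\delta/D$. Given a graph as above, join a new node $u$ to each node $i$ with weight $D-\deg(i)$. Let $f$ be the effective conductance from $u$.

Suppose that $S$ is an independent set of size $k$. Every node outside $S$ has voltage at least $1-3/D$, so the current into $S$ is $f(S)\ge k(D-9/D)$.

Suppose instead that $\alpha\le(1-\delta)k$, and let $|S|\le(1+\epsilon)k$. The set $S$ spans at least $|S|-\alpha$ edges, and $f(S)$ is at most the weight of the edges leaving $S$. Hence
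\[
f(S)\le(D-2)|S|+2\alpha\le k(D-\delta)<k(D-9/D).
\]
The requirement $K(u,S)\le\vol/(k(D-9/D))$ therefore separates the two cases.
\end{IEEEproof}

\section{The Average Commute Time}
\label{sec:average}

This section considers $K(\mu,S)$ for an arbitrary distribution $\mu$. For uniform $\mu$, it is proportional to the trace of the inverse grounded Laplacian, which is the leader selection objective of \cite{patterson,clark2014}. Throughout the section, $M=L$. By Lemma~\ref{lemma:forms}(a), $K(\mu,S)$ is a special case of
\begin{equation}
\label{eq:Q}
Q(S)=\sum_{m}b_m^T\Gamma_Sb_m,\qquad S\ne\emptyset,
\end{equation}
where $b_1,b_2,\ldots$ are finitely many nonnegative vectors. Theorem~\ref{theorem:main} does not apply, because a greedy choice for the sum need not be greedy for any one term. We instead prove an inequality that can be added over the terms.

\begin{lemma}
\label{lemma:exchange}
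Let $|S|\ge2$, $S^\ast\ne\emptyset$, and $T=S\cup S^\ast$. There are numbers $\kappa_i\in[0,1]$ for $i\in S\setminus S^\ast$, with $\sum_i\kappa_i\ge|S|-|S^\ast|$, such that every function of the form (\ref{eq:Q}) satisfies
\begin{multline*}
\sum_{i\in S\setminus S^\ast}\kappa_i\big(Q(S\setminus\{i\})-Q(S)\big)\\
\le2\big(Q(S^\ast)-Q(T)\big)+2\big(Q(S)-Q(T)\big).
\end{multline*}
\end{lemma}

\begin{IEEEproof}
The numbers $\kappa_i$ will not depend on the vectors $b_m$, so it suffices to treat one term $F(S)=b^T\Gamma_Sb$. Eliminate the nodes of $U=V\setminus T$ by setting
\[
\hat L=L_{TT}-L_{TU}L_{UU}^{-1}L_{UT},\quad\hat b=b_T-L_{TU}L_{UU}^{-1}b_U.
\]
Then $\hat b\ge0$, and $\hat L$ is the Laplacian of a connected weighted graph on $T$. For every proper subset $Y$ of $T$, block inversion gives
\begin{equation}
\label{eq:schur}
F(T\setminus Y)-F(T)=\hat b_Y^T\hat L_{YY}^{-1}\hat b_Y.
\end{equation}

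Let $I=S\setminus S^\ast$ and $J=S^\ast\setminus S$. For $i\in I$, let $D_i=\hat L(i,i)$, and let $w_i=-\hat L_{Ji}\ge0$ be the vector of weights from $i$ to $J$. Note that $\mathbf{1}^Tw_i\le D_i$. Define
\[
h_i=\hat L_{JJ}^{-1}w_i,\qquad z=\hat L_{JJ}^{-1}\hat b_J,\qquad\kappa_i=1-\max_{j\in J}h_i(j),
\]
where an empty maximum is zero. Since $\hat L_{JJ}\mathbf{1}\ge\sum_{i\in I}w_i$ and $\hat L_{JJ}^{-1}\ge0$, we have $h_i\ge0$ and $\sum_ih_i\le\mathbf{1}$. Hence $\kappa_i\in[0,1]$ and $\sum_i\kappa_i\ge|I|-|J|=|S|-|S^\ast|$.

Comparing (\ref{eq:schur}) for $Y=J\cup\{i\}$ and $Y=J$ gives
\[
F(S\setminus\{i\})-F(S)=\frac{(\hat b_i+w_i^Tz)^2}{D_i-w_i^Th_i}.
\]
The denominator is positive and at least $\kappa_iD_i$. By the Cauchy--Schwarz inequality, $(w_i^Tz)^2\le D_i\sum_jw_i(j)z_j^2$. Therefore
\begin{equation}
\label{eq:loss}
\kappa_i\big(F(S\setminus\{i\})-F(S)\big)\le\frac{2\hat b_i^2}{D_i}+2\sum_{j\in J}w_i(j)z_j^2.
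\end{equation}
The matrix $\hat L_{II}^{-1}$ is nonnegative, and its $i$-th diagonal entry is at least $1/D_i$. By (\ref{eq:schur}),
\[
\sum_{i\in I}\frac{\hat b_i^2}{D_i}\le\hat b_I^T\hat L_{II}^{-1}\hat b_I=F(S^\ast)-F(T).
\]
Finally, extend $z$ by zero on $S$. Its energy on the edges between $I$ and $J$ is at most its total energy, so
\[
\sum_{i\in I}\sum_{j\in J}w_i(j)z_j^2\le z^T\hat L_{JJ}z=F(S)-F(T).
\]
Summing (\ref{eq:loss}) over $I$ completes the proof.
\end{IEEEproof}

Lemma~\ref{lemma:exchange} shows that a large set in which every node is useful cannot be replaced by a much smaller set. This motivates Algorithm~\ref{algo:exchange}, which repeatedly trades the least useful target for the most useful new one.

\begin{algorithm}[!htp]
\caption{Selecting at most $5k+1$ targets that are at least as good as any $k$ targets.}
\label{algo:exchange}
\begin{algorithmic}[1]
\Procedure{Exchange}{$V$, $Q$, $k$}
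\If{$n\le5k+1$} \State \Return $V$ \EndIf
\State $S\leftarrow$ any set of $5k+1$ nodes
\Loop
\State $\lambda_+\leftarrow\max_{v\notin S}\{Q(S)-Q(S\cup\{v\})\}$
\State $\lambda_-\leftarrow\min_{i\in S}\{Q(S\setminus\{i\})-Q(S)\}$
\State $v,i\leftarrow$ nodes attaining $\lambda_+$ and $\lambda_-$
\If{$4k\lambda_+\le(4k+1)\lambda_-$} \State \Return $S$ \EndIf
\State $S\leftarrow(S\setminus\{i\})\cup\{v\}$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{theorem:exchange}
Let $G$ be a connected weighted undirected graph, let $Q$ have the form (\ref{eq:Q}), and let $k\ge1$. Algorithm~\ref{algo:exchange} returns a set $S$ with $|S|\le5k+1$ and $Q(S)\le Q(S^\ast)$ for all $S^\ast$ with $1\le|S^\ast|\le k$. If the weights and the matrix $\sum_mb_mb_m^T$ are rational, it runs in time polynomial in their encoding length.
\end{theorem}

\begin{IEEEproof}
Since $Q(V)=0$, we may assume that $n>5k+1$. By supermodularity, the gain of $v$ does not decrease when $i$ is removed. Each exchange therefore lowers $Q$ by at least $\lambda_+-\lambda_->\lambda_+/(4k+1)$. Supermodularity also gives $Q(S)=Q(S)-Q(V)\le n\lambda_+$. Hence each exchange multiplies $Q$ by at most $1-1/(n(4k+1))$, and the algorithm stops if $Q(S)=0$. There are finitely many sets, so it terminates. For rational data, Cramer's rule shows that all positive values of $Q$ lie between $2^{-\Delta}$ and $2^{\Delta}$, with $\Delta$ polynomial in the encoding length. The number of exchanges is then $O(nk\Delta)$.

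Suppose that $Q(S)>Q(S^\ast)$ at termination, and let $T=S\cup S^\ast$. Supermodularity gives $Q(S)-Q(T)\le k\lambda_+$. Since $|S|-|S^\ast|\ge4k+1$, Lemma~\ref{lemma:exchange} gives
\[
(4k+1)\lambda_-<4\big(Q(S)-Q(T)\big)\le4k\lambda_+,
\]
which contradicts the stopping rule.
\end{IEEEproof}

To meet a given upper bound on $K(\mu,S)$, run Algorithm~\ref{algo:exchange} for $k=1,2,\ldots$ and return the first set that satisfies the bound. By Theorem~\ref{theorem:exchange}, this set has at most $5k^\ast+1$ nodes, where $k^\ast$ is the minimum.

\section{Conclusion}
\label{sec:conclusion}

This paper showed that random walk times on undirected graphs have computational structure that submodularity does not capture. For the commute time from a node and the stationary hitting time, the exact asymptotic worst case of the greedy algorithm is the curve $\sin^2\sqrt\tau$, which reaches one at $\tau=\pi^2/4$. For these times, and for the average commute time, the fewest targets that meet a given requirement can be approximated within a constant factor.

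The results assume a fixed reversible walk and equal node costs. They do not cover hitting times from a non-stationary initial distribution, cover times, or the joint selection of targets and control policies. It remains open whether the greedy algorithm alone achieves a constant factor in the number of nodes for the average commute time, and whether another efficient algorithm improves on $\sin^2 1$ or $\pi^2/4$.

\end{document}
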